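# Linearly Separable SMO on Compact Samples: The Multipliers Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**—López and Dorronsoro proved that, on a finite linearly separable sample, the multipliers of SMO with the maximal violating pair converge linearly, even when the dual solution is not unique. We study how far this extends to compact samples with finitely many points on the margin hyperplanes. It extends if the slack of a sample point grows at least linearly with its distance to those margin points. It fails, already in $\mathbb R^3$, for growth of any order $p>1$: the multipliers can oscillate forever, and the dual error need not be $O(t^{-1-\epsilon})$ for any $\epsilon>0$. For $p=2$ each class of our example consists of two points and two parabolic arcs, so semialgebraic data do not restore convergence. The example is centrally symmetric. The divergence occurs for every run from zero whose first pair is off the margin and whose tie breaking respects the symmetry.

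## I. INTRODUCTION

Let $S=S_+\cup S_-\subset\mathbb R^d$ be a sample with labels $y(X)=\pm1$ on $S_\pm$. We assume that the two classes are nonempty and compact, with disjoint convex hulls. The hard margin SVM solves

$$\min \tfrac12\|W\|^2\quad\text{with}\quad y(X)(W\cdot X+b)\ge1,\ X\in S.\tag{1}$$

Its dual minimizes

$$\mathcal D(\alpha)=\tfrac12\Big\|\sum_X\alpha(X)y(X)X\Big\|^2-\sum_X\alpha(X)\tag{2}$$

over finitely supported $\alpha\ge0$ with $\sum\alpha(X)y(X)=0$. Infinite samples arise naturally, since (2) is a rescaled form of the problem of finding the nearest points of two convex sets [1].

The usual solver for (2) is SMO [2], which we consider with the maximal violating pair rule [3] and in exact arithmetic. For finite samples, linear rates were first obtained for positive definite kernel matrices [4], [5], where the dual solution is unique. López and Dorronsoro [6] removed this hypothesis in the hard margin case. They also showed that the whole multiplier sequence converges, so that SMO settles on one of the possibly many dual solutions. Their argument begins at the iteration after which only margin points are used. It is thus natural to ask whether finitely many margin points suffice, however large the rest of the sample is.

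We will show that the answer depends on how the sample meets the margin. If $(W^*,b^*)$ solves (1), define the slack and the margin set by

$$z(X)=y(X)(W^*\cdot X+b^*)-1,\qquad\mathcal H=\{X\in S:z(X)=0\}.$$

We say that $S$ has *contact of order* $p$ if $\mathcal H$ is finite and, for some $C_0>0$,

$$z(X)\ge C_0\operatorname{dist}(X,\mathcal H\cap S_{y(X)})^p\qquad\text{for all }X\in S.\tag{3}$$

For $p=1$ the linear rates of [6] persist (Theorem 1). For every $p>1$ we build a sample in $\mathbb R^3$, with eight margin points, on which the multipliers have no weak limit (Theorem 2). In $\mathbb R^4$, the points of the two convex hulls that SMO maintains can also diverge (Corollary 1). These examples are centrally symmetric. We require ties to be broken symmetrically and the first pair to be off the margin, and the choices are otherwise arbitrary.

The closest result that we know is due to Bolte, Combettes and Pauwels [7], who showed that Frank–Wolfe iterates may diverge for specially constructed smooth convex objectives. Here the objective is the fixed quadratic (2), and the sample is semialgebraic for rational $p$. Semialgebraicity is the standard hypothesis under which the iterates of many descent methods do converge [8]. In our example the oscillation is not built into the data: the algorithm generates it.

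Two related sources of slowness are known. Curved feasible sets can force sublinear Frank–Wolfe rates [9]. Also, a small slack can make coordinate descent drift for a long time along a null direction of an SVM dual [10]. Our construction uses a drift of this kind, arranged so that each drift prepares another one in the opposite direction.

Section II reviews SMO on compact samples and treats $p=1$. Section III gives the construction, and Section IV discusses its consequences and limits.

## II. SMO ON COMPACT SAMPLES AND ITS CONVERGENCE

Put $W=\sum\alpha(X)y(X)X$ and $F(X)=W\cdot X-y(X)$. Starting at $\alpha^0=0$, SMO selects

$$L\in\arg\min_{I_L}F,\qquad U\in\arg\max_{I_U}F,$$

where $I_L=S_+\cup\operatorname{supp}\alpha$ and $I_U=S_-\cup\operatorname{supp}\alpha$. It stops if $\Delta=F(U)-F(L)\le0$. Otherwise it adds $y(L)\nu$ to $\alpha(L)$ and subtracts $y(U)\nu$ from $\alpha(U)$. The step $\nu$ is $\Delta/\|L-U\|^2$, clipped if necessary to keep $\alpha\ge0$.

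By Carathéodory's theorem there is a finitely supported dual optimum $\alpha^*$. It satisfies $\sum\alpha^*=\|W^*\|^2$, and the optimal value is $\mathcal D^*=-\frac12\|W^*\|^2$. Writing $E^t=\mathcal D(\alpha^t)-\mathcal D^*$, direct expansion gives

$$E^t=\tfrac12\|W^t-W^*\|^2+\sum_X\alpha^t(X)z(X),\qquad E^t-E^{t+1}\ge\tfrac12\nu^t\Delta^t.\tag{4}$$

**Proposition 1:** Every run either stops with $E^t=0$ or satisfies $E^t\to0$. In the second case $W^t\to W^*$.

**Proof.** From $\mathcal D(\alpha^t)\le0$ and $\sum\alpha^t\le W^*\cdot W^t$ we get $\sum\alpha^t\le2\|W^*\|^2$. By convexity,

$$E^t\le\sum_XF(X)\,y(X)\big(\alpha^t(X)-\alpha^*(X)\big).$$

The coefficients of $F$ sum to zero. The positive ones belong to points of $I_U$ and the negative ones to points of $I_L$. Hence $E^t\le\frac32\|W^*\|^2\max(\Delta^t,0)$, which settles the stopping case.

Suppose that $E^t$ stays bounded away from zero. Then so does $\Delta^t$, and (4) gives $\nu^t\to0$. As $S$ is bounded, all late iterations are clipped, so the support size is eventually nonincreasing and then constant. From then on, as in [6], each iteration moves one whole multiplier to a new point. The finite set of nonzero multiplier values no longer changes, which contradicts $\nu^t\to0$. ∎

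We will use the following result [6, Theorems 3 and 4]. On a finite separable sample, every infinite run has an optimal limit $\alpha^o$, and $E^t$, $\|W^t-W^*\|$, $\Delta^t$ and $\|\alpha^t-\alpha^o\|$ are all $O(\gamma^t)$ for some $\gamma<1$.

**Theorem 1:** The same conclusions hold on every compact separable sample with contact of order $1$.

**Proof.** For large $t$ we have $\|W^t-W^*\|<C_0$. Let $X\in S_+\setminus\mathcal H$, and let $Y$ be a nearest point of $\mathcal H\cap S_+$. Then

$$F(X)-F(Y)=z(X)+(W^t-W^*)\cdot(X-Y)>0.$$

Thus a positive $L$ lies in $\mathcal H$, and similarly so does a negative $U$. Any other selected point is already in the support. The run therefore uses finitely many points, and it is a run on the finite sample formed by these points and $\mathcal H$. That sample has the same solution, so [6] applies. ∎

We next describe SMO when $S_-=-S_+$. Suppose that $\alpha(X)=\alpha(-X)$ for all $X$. Then $F$ is odd and $I_U=-I_L$, so the candidates for $U$ are the negatives of the candidates for $L$. We call a run *symmetric* if it always takes $U=-L$. This is forced at iterations without ties. It also holds under any tie breaking rule that ranks the pairs $\{X,-X\}$ in the same way for $L$ and for $U$.

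For a symmetric run and $X\in S_+$, write $a(X)=2\alpha(X)$ and $r(X)=1-W\cdot X$. Then $W=\sum_{S_+}a(X)X$, and

$$\delta:=\Delta/2=\max\Big\{\max_{S_+}r,\ \max_{\operatorname{supp}a}(-r)\Big\}.$$

Each iteration is of one of two kinds:

- An *addition*, at a point with $r(X)=\delta$, increases $a(X)$ by $\mu=\delta/\|X\|^2$.
- A *removal*, at a supported point with $r(X)=-\delta$, decreases $a(X)$ by $\mu=\min\{a(X),\delta/\|X\|^2\}$.

A step is *full* if $\mu=\delta/\|X\|^2$, and it then leaves $r(X)=0$. A removal is *emptying* if it leaves $a(X)=0$. All steps other than emptying removals are full. By (4), every step decreases $E$ by at least $\mu\delta/2$.

## III. DIVERGENCE OF THE MULTIPLIERS

Fix $p>1$, and put $q=p/(p-1)$ and $\lambda=1-10^{-5}$. For a small $h>0$, let $\omega=1+200h^2$ and $\beta=h^2/(100p)$. Choose $\tau_0>0$ so that

$$\tau_0\le h^2,\qquad\tau_0^p+56p\sqrt{\tau_0}\le h,\qquad\tau_0^q<\beta^p/2.\tag{5}$$

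For $\sigma=\pm1$ and $0\le\tau\le\tau_0$, define

$$Q_\sigma=\frac1h(\sigma\lambda,\,1,\,0),\qquad P_\sigma(\tau)=\Big(100\sigma h(1+\tau),\ -200h,\ 1+\frac{\tau^p}{\omega}\Big).$$

Let $\Gamma_\sigma$ be the arc traced by $P_\sigma$, and let $\Gamma=\Gamma_+\cup\Gamma_-$. Our sample is

$$S_+=\{Q_+,Q_-\}\cup\Gamma,\qquad S_-=-S_+.\tag{6}$$

The vector $W^*=(0,h,\omega)$ satisfies $W^*\cdot Q_\sigma=1$ and $W^*\cdot P_\sigma(\tau)=1+\tau^p$. Moreover,

$$W^*=\frac\omega2\big(P_+(0)+P_-(0)\big)+\frac{(1+200\omega)h^2}{2}(Q_++Q_-).$$

By the KKT conditions, $(W^*,0)$ solves (1). Thus $z(P_\sigma(\tau))=\tau^p$, and $\mathcal H$ consists of the eight points $\pm Q_\sigma$, $\pm P_\sigma(0)$. Since $\|P_\sigma(\tau)-P_\sigma(0)\|\le2\tau$, the contact is of order $p$.

**Theorem 2:** Let $p>1$ and $0<\eta<1/2$, let $h$ be small enough, and let $\tau_0$ satisfy (5). Every symmetric run on (6) whose first pair is not in $\mathcal H$ is infinite and satisfies

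$$\limsup_t a^t(\Gamma_\sigma)\ge1-\eta,\qquad\liminf_t a^t(\Gamma_\sigma)\le\eta\qquad(\sigma=\pm1).$$

In particular, the measures $\alpha^t$ have no weak limit. Moreover, $\sum_t\|W^t-W^*\|=\sum_t\Delta^t=\infty$, and $E^t$ is not $O(t^{-1-\epsilon})$ for any $\epsilon>0$.

The mechanism is the following. Mass at a point of positive slack $z$ must eventually leave it. The points $Q_\pm$ react to each removal and slightly overcorrect. As a result, the mass reappears on the other arc, with a slack of order $z^q$. This slack is again positive, so the process repeats.

From now on we fix such a run. All $O(\cdot)$ constants are absolute, and $h$ is assumed small. We call a removal at $X$ *driving* if $\delta\le4z(X)$, which implies $X\in\Gamma$ and $z(X)>0$. The key fact is the following.

**Proposition 2:** Let iteration $t\ge1$ be a driving, nonemptying removal at $X\in\Gamma_\sigma$, and put $z=z(X)$.

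(a) At time $t$, every supported point has slack at most $2z$.

(b) Iterations $t+1,t+2,t+4,t+5$ act on $Q_\pm$. Iteration $t+3$ is an addition at some $X'\in\Gamma_{-\sigma}$ with $(\beta z)^q\le z(X')\le z^q$.

(c) Iteration $t+6$ is a driving removal with $\delta\le2z$. It acts either on $X$, or on a point whose slack exceeds $z$ and is the largest in the support.

We call the iterations $t,\dots,t+5$ a *cycle* with *base* $X$. A *stretch* is a maximal sequence of consecutive cycles with the same base. Iterations $t\ge1$ outside the cycles are *irregular*. We also need to know that little mass is lost over the entire run.

**Proposition 3:** Every stretch is finite. In a stretch with base $X$, the mass added to $\Gamma$ is at least the mass removed from $X$ minus $12z(X)$. The slacks of the bases of all stretches sum to at most $2h$, and the step sizes of all irregular iterations sum to $O(h)$.

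We postpone both proofs and first derive the theorem. Write $R=W^*-W$. Since $1\le\|X\|^2\le1+O(h^2)$ on $\Gamma$, the first iteration places mass $1-O(h^2)$ on a point of $\Gamma$ and leaves $E^1=O(h^2)$. By (4), for all $t\ge1$,

$$\|R^t\|=O(h),\qquad a^t(\Gamma)\le W^t_3=1+O(h)\le2.\tag{7}$$

**Proof of Theorem 2.** By mirror symmetry we may assume that the first point lies on $\Gamma_+$. Let $z_0\in(0,\tau_0^p]$ be its slack, and define

$$l_0=s_0=z_0,\qquad l_{k+1}=(\beta l_k)^q,\qquad s_{k+1}=s_k^q.$$

As $p+q=pq$, we have $\beta^pl_k=(\beta^pz_0)^{q^k}$. Hence (5) gives

$$l_k/s_{k+1}\ge(\beta^pz_0^{1-q})^{q^k}>2.\tag{8}$$

The sets $G_k=\{X\in\Gamma_{(-1)^k}:l_k\le z(X)\le s_k\}$ are therefore disjoint. By Proposition 2(b), a cycle with base in $G_j$ makes its addition on $\Gamma$ at a point of $G_{j+1}$.

Fix $k$, and let $T_k$ be the first time at which a stretch begins whose base has slack at most $s_k$. Consider $\Psi^t=a^t(G_0\cup\dots\cup G_k)$, so that $\Psi^1=1-O(h^2)$. Before $T_k$ there are three kinds of events:

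1) A stretch whose base is outside this union does not decrease $\Psi$.

2) A stretch with base $X\in G_j$ has $j<k$. It decreases $\Psi$ by at most $12z(X)$.

3) An irregular iteration decreases $\Psi$ by at most its step size.

By Proposition 3, $\Psi^t\ge1-O(h)$ at every time $1\le t\le T_k$ that is not strictly inside a stretch. This bound is uniform in $k$.

If $T_k$ did not exist, (4) would give $E^t\ge l_k/2$ for arbitrarily large $t$, or at the final iterate. This contradicts Proposition 1, so $T_k$ is finite. At that time all supported slacks are at most $2s_k$. By (8), the sets $G_0,\dots,G_{k-1}$ then carry no mass, and

$$a^{T_k}(G_k)\ge1-O(h).\tag{9}$$

By (7), the opposite arc carries mass $O(h)$. Only finitely many points are used up to any given time, so $T_k\to\infty$. This proves the oscillation. As $\Gamma_+$ is both open and closed in $S$, there is no weak limit.

In particular, $\sum_t\mu^t=\infty$. All sample points have norm at least $1$, so $\mu^t\le\Delta^t$ and $\mu^t\le\|W^{t+1}-W^t\|$. This gives the two divergent series. Finally, $(\mu^t)^2\le2(E^t-E^{t+1})$, whence $\sum_{n\le t<2n}\mu^t\le\sqrt{2nE^n}$. Summing over dyadic $n$ excludes $E^n=O(n^{-1-\epsilon})$. ∎

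The divergence can also be seen in a finite dimensional iterate. Let

$$\bar X^t_\pm=\sum_{S_\pm}\alpha^t(X)X\Big/\sum_{S_\pm}\alpha^t(X)$$

be SMO's estimates of the nearest points of the two convex hulls.

**Corollary 1:** There is a compact semialgebraic separable sample in $\mathbb R^4$, with eight margin points, and a run of SMO on it for which neither $\bar X^t_+$ nor $\bar X^t_-$ converges.

**Proof.** Take $p=2$. Append a fourth coordinate equal to $\sigma$ on $\Gamma_\sigma\cup(-\Gamma_\sigma)$ and to $0$ on the other points. It cancels in $W$ for symmetric multipliers, and it cancels in the difference of each symmetric pair. Thus the solution and the runs of Theorem 2 are unchanged. The fourth coordinate of both $\bar X_\pm^t$ is $(a^t(\Gamma_+)-a^t(\Gamma_-))/a^t(S_+)$. The denominator tends to $\|W^*\|^2$, and the numerator oscillates by (9). ∎

We turn to the two propositions. Write $r_\sigma=r(Q_\sigma)$ and $\rho=R_3$, and put $\kappa=1-\rho/\omega=1+O(h)$. Since $r(X)=R\cdot X-z(X)$,

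$$R_1=\frac{h(r_+-r_-)}{2\lambda},\qquad R_2=\frac{h(r_++r_-)}2,\tag{10}$$

$$r(P_\sigma(\tau))=\rho-200hR_2+100\sigma h(1+\tau)R_1-\kappa\tau^p.\tag{11}$$

In particular,

$$r(X)=\rho-\kappa z(X)+O\big(h^2\max(|r_+|,|r_-|)\big),\qquad X\in\Gamma.\tag{12}$$

We will also use

$$-Q_\sigma\cdot P_\sigma(\tau)\in[99,101],\qquad-Q_{-\sigma}\cdot P_\sigma(\tau)\in[299,301].\tag{13}$$

The cosine between $Q_+$ and $Q_-$ is $c=(1-\lambda^2)/(1+\lambda^2)\in[10^{-5},2\cdot10^{-5}]$. A full step on $Q_\sigma$ leaves $\rho$ unchanged and acts as

$$(r_\sigma,r_{-\sigma})\mapsto(0,\ r_{-\sigma}-cr_\sigma).\tag{14}$$

**Lemma 1:** For $t\ge1$, all steps on $Q_\pm$ are full, and $Q_\sigma$ is supported whenever $r_\sigma<0$. Moreover, $|r_\pm|\le\delta$, $\|R\|\le2\delta$, and every supported point has slack at most $3\delta$.

**Proof.** Put $A_\sigma=a(Q_\sigma)\|Q_\sigma\|^2$ and $u_\sigma=1-Q_\sigma\cdot\sum_\Gamma a(X)X$. Then $r_\sigma=u_\sigma-A_\sigma-cA_{-\sigma}$, and $1\le u_\sigma\le603$ by (7) and (13).

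If $A_{-\sigma}\le603$, an unclipped step sets $A_\sigma=u_\sigma-cA_{-\sigma}\in(0,603]$. By induction, $A_\pm\le603$ always and these steps are never clipped. The same formula shows that $A_\sigma=0$ implies $r_\sigma>0$. Hence $|r_\pm|\le\delta$.

Applying (12) to $P_+(0)$ gives $\rho\le(1+O(h^2))\delta$. If $\rho<0$, then $W_3>0$, so some point of $\Gamma$ is supported. Applying (12) to it gives $-\rho\le(1+O(h^2))\delta$. With (10), this yields $\|R\|\le2\delta$. Finally, a supported $X\in\Gamma$ has $\kappa z(X)\le\delta+\rho+O(h^2\delta)$, so $z(X)\le3\delta$. ∎

Let $\bar z$ denote the largest slack in the support. The next lemma describes the overcorrection.

**Lemma 2:** Let iteration $t\ge1$ be a nonemptying removal on $\Gamma_\sigma$ or an addition on $\Gamma_{-\sigma}$, and put $\delta=\delta^t$. Suppose that just after it

$$\delta/5\le\max(\rho,\bar z-\rho)\le4\delta.\tag{15}$$

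Then iterations $t+1,t+2$ act on $Q_\pm$, iteration $t+3$ acts on $\Gamma$, and

$$48\,ch\delta\le-\sigma R_1^{t+3}\le53\,ch\delta.\tag{16}$$

**Proof.** Iteration $t$ has step size $\delta(1+O(h^2))$. For a removal, Lemma 1 and (13) show that it leaves

$$r_\sigma\in[-103\delta,-97\delta],\qquad r_{-\sigma}\in[-303\delta,-297\delta].$$

For an addition it leaves

$$r_{-\sigma}\in[97\delta,103\delta],\qquad r_\sigma\in[297\delta,303\delta].$$

These bounds do not use (15).

Steps on $Q_\pm$ change neither $\rho$ nor $\bar z$, and (15) implies $\bar z\le8\delta$. By (12), the largest violation on $\Gamma$ therefore stays in $[\delta/6,5\delta]$ while such steps are made with $|r_\pm|\le303\delta$.

So SMO first treats the point $Q_\pm$ with the larger absolute residual. By (14), the other residual changes by less than $\delta$, and its point is treated next. After a removal, this leaves $r_\sigma=0$ and $r_{-\sigma}\in[96c\delta,104c\delta]$. After an addition, it leaves $r_{-\sigma}=0$ and $-r_\sigma\in[96c\delta,104c\delta]$. In both cases (10) gives (16). Since $104c<1/6$, the next iteration acts on $\Gamma$. ∎

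**Proof of Proposition 2.** By Lemma 1, $z/3\le\delta^t\le4z$. As $X$ maximizes $-r$ on the support, (12) gives $\bar z=z(1+O(h))$. This proves (a).

We also observe that a driving removal always acts on the supported point of largest slack on its own arc. Indeed, write $X=P_\sigma(\tau)$. By (11), the derivative of $-r(P_\sigma(\cdot))$ beyond $\tau$ is at least

$$\kappa p\tau^{p-1}-100h|R_1|=\kappa p\tau^{p-1}-O(h^2\tau^p)>0.$$

After iteration $t$ we have $r(X)=0$ and $|r_\pm|=O(z)$, so (12) gives $\rho=z(1+O(h))$. Thus (15) holds and Lemma 2 applies. At time $t+3$, the best addition on $\Gamma$ has violation $z(1+O(h))$, while removals on $\Gamma$ have violation at most $O(hz)$. Iteration $t+3$ is therefore an addition, with $\delta^{t+3}=z(1+O(h))$.

Put $\zeta=100h|R_1^{t+3}|$. By (16), $\sigma R_1^{t+3}<0$ and $h^2z/100\le\zeta/\kappa\le h^2z$. Over both signs and all nonnegative parameters, the expression (11) is maximized only at $X'=P_{-\sigma}(\tau')$, where $(\tau')^{p-1}=\zeta/(p\kappa)$. It follows that

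$$(\beta z)^q\le(\tau')^p\le(h^2z)^q\le h^2z.$$

In particular $\tau'<\tau\le\tau_0$, so $X'$ is in the sample and is the selected point.

After this addition $r(X')=0$, so $\rho=O(hz)$, while $\bar z$ is unchanged. Lemma 2 applies again, which completes (b). By (12), iteration $t+6$ is a removal on $\Gamma$ with $\delta^{t+6}=z(1+O(h))$.

At that time $\sigma R_1<0$. By (11), every other point of $\Gamma$ with slack at most $z$ then has a strictly smaller value of $-r$ than $X$, which is still supported. The selected point $X''$ is thus either $X$ or a point of larger slack, and in both cases the removal is driving. In the second case, our observation shows that $X$ and $X''$ have the largest supported slacks on their respective arcs. They must then lie on different arcs, and $z(X'')=\bar z$. This proves (c). ∎

**Proof of Proposition 3.** Consider a stretch with base $X$, and put $z=z(X)$. Each cycle removes at least $z/4$ from $X$ and adds nothing to it, so the stretch is finite.

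By Lemma 1 and Proposition 2(c), $|\rho|\le8z$ at the start of the stretch and $|\rho|\le4z$ at its end. Let $\mu$ range over its removals at $X$, and $\mu'$ over its additions at points $X'\in\Gamma$. The change in $W_3$ gives

$$\sum\mu'X_3'-X_3\sum\mu\ge-12z.$$

Since $1\le X'_3\le X_3$, we obtain $\sum\mu'\ge\sum\mu-12z$.

Next, let $Z$ be the sum of the slacks over all driving emptying removals. We claim that $Z\le h$. Assign to each such removal the last previous addition at the same point. Different removals receive different additions, and iteration $0$ contributes at most $\tau_0^p$.

Consider a later addition at $P_\sigma(\tau)$ with $\tau>0$. The derivative of (11) at $\tau$ is nonnegative, so $\tau^{p-1}=O(h^2\delta)\le\delta$. Also $\delta\le1$ by (7), and $\delta\le2\mu$. With $\theta=1/(2p)$, we get

$$\tau^p\le2\mu\tau\le2\sqrt{\tau_0}\,\mu\delta^\theta.$$

By (4), (7) and Lemma 1, $E^t\le7\delta^t$. Hence

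$$\sum_{t\ge1}\mu^t(\delta^t)^\theta\le14\sum_{t\ge1}(E^t-E^{t+1})(E^t)^{\theta-1}\le14\int_0^1x^{\theta-1}dx=28p.$$

Therefore $Z\le\tau_0^p+56p\sqrt{\tau_0}\le h$, as claimed.

By Proposition 2(c), a stretch is followed either by a driving emptying removal at a point of no smaller slack, or by a stretch whose base has the largest slack in the support. Cycles only add points of slack smaller than that of their base, so this second stretch cannot be followed directly by a third. Thus each driving emptying removal accounts for at most two stretches, whose bases have no larger slack. The slacks of all bases sum to at most $2Z\le2h$.

It remains to bound the irregular steps. A driving emptying removal at $X$ has $\mu\le\delta\le4z(X)$, and it leaves $\|R\|\le3\delta\le12z(X)$. Any other irregular iteration is an addition, with $R\cdot X=z(X)+\delta$, or a removal with $R\cdot X=z(X)-\delta$ and $\delta>4z(X)$. Since $\mu\|X\|^2\le\delta$, in both cases the new residual $R'$ satisfies

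$$\|R\|^2-\|R'\|^2\ge\mu\delta/2.$$

As $\|R\|\le2\delta$, this gives $\mu\le8(\|R\|-\|R'\|)$.

A maximal sequence of these other iterations begins at $t=1$ or just after a driving emptying removal. Telescoping over each such sequence, all irregular step sizes sum to at most

$$4Z+8\big(\|R^1\|+12Z\big)=O(h).\qquad∎$$

## IV. DISCUSSION AND CONCLUSIONS

On the scale (3), $p=1$ is the exact limit of the linear rates and of the multiplier convergence proved in [6]. The example also shows which part of their argument breaks down. The inequality $\Delta^t\ge\|W^t-W^*\|$, which plays the role of their angle bound, holds for all $t\ge1$ by Lemma 1. What is lost is the finite identification of the margin points.

There is also a consequence for finite samples. If we keep only $\mathcal H$ and the points used up to time $T_k$, that initial part of the run is unchanged. Hence, already in $\mathbb R^3$, the number of large swings of the multipliers cannot be bounded in terms of the radius, the margin and the configuration of the margin points.

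The swings become very slow. In (9), all but $O(h)$ of the mass of $G_{k+1}$ comes from cycles, each of which adds at most $2s_k/\beta$. Thus $T_{k+1}\ge\beta/(4s_k)$, which is doubly exponential in $k$. The result limits what can be proved about SMO, but a numerical run would show only the first swings.

We have not treated arbitrary asymmetric tie breaking or second order pair selection. It also remains open whether the multipliers can diverge on a compact sample in the plane.
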